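# Counting Clusters of Parallel Trends: A Limit That More Time Series Cannot Remove

Claude

*Autonomous unpublished manuscript*

Zhang (2013) showed that $p$ time series of length $n$ with locally stationary errors can be clustered by trend parallelism without knowing the number of clusters. We ask how far apart the trends must be for that number to be found. For smooth trends and a bounded number of clusters, each holding at least a fixed fraction of the series, we determine the minimax separation up to constants. The result holds for all sufficiently large $n$ and $p$, with no relation between them, and for any prescribed decay of the functional dependence measure. The rate contains a term that does not decrease with $p$. It comes from two models, with $q$ and $q+1$ clusters and admissible error processes depending on $n$, under which a series from a randomly chosen cluster has exactly the same distribution. The matching estimator needs only second moments and no long-run variance estimate, although it uses the parameters of the model class.

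KEY WORDS: Föllmer drift; Functional dependence measure; Identifiability; Locally stationary processes; Minimax separation; Number of clusters.

## 1. INTRODUCTION

A cluster analysis of many time series usually begins with the question of how many groups there are. For nonparametric trends, Degras et al. (2012) answered it by repeated tests of parallelism. Zhang (2013) proposed an information criterion and proved that it recovers the partition when the differences between trends stay bounded away from zero and $p=O(n^\iota)$, $\iota<1/4$. Vogt and Linton (2017, 2020) and Khismatullina and Vogt (2022) developed thresholding and multiscale methods. These procedures obtain the number of groups by classifying every series. Counting should be easier, since evidence can be pooled across series, and one might expect any difference between groups to become visible once $p$ is large enough.

For Gaussian mixtures this is true. With known variance, Liu and Zhang (2024) showed that, in the worst case, telling $q$ from $q+1$ univariate components requires a squared separation of order $p^{-1/(2q)}$. Doss et al. (2023) found that estimating a mixing distribution in dimension $D$ carries an additional squared error of order $(D/p)^{1/2}$. Related results are given by Heinrich and Kahn (2018), Wu and Yang (2020), Liu and Zhang (2026), and Gassiat and Naulet (2026). Without Gaussianity, the number of components can be estimated as a rank, provided the measurements are independent given the component and satisfy a linear independence condition (Allman, Matias, and Rhodes 2009; Kasahara and Shimotsu 2014; Kwon and Mbakop 2021).

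Neither theory covers the errors of Zhang (2013), which may be nonlinear, dependent and nonstationary. Section 4.1 of that article observes that a pattern produced by dependence can be hard to tell from a real one. We show that dependence can imitate an entire cluster exactly, and we find the order of the largest separation at which it can do so. Earlier impossibility results for dependent data concern, for example, clustering of arbitrary ergodic processes (Ryabko 2010) and signal detection under unrestricted correlation (Marteau and Sapatinas 2017). Ours holds however fast the dependence decays.

We observe
$$y_{k,i}=\mu_k(i/n)+e_{k,i},\qquad k=1,\dots,p,\quad i=1,\dots,n,\tag{1}$$
and measure the departure of two trends from parallelism by
$$d_{kl}=\min_{x\in\mathbb R}\sum_{i=1}^n\{\mu_k(i/n)-\mu_l(i/n)-x\}^2 .\tag{2}$$
The subgroups are the equivalence classes of the relation $d_{kl}=0$, and $Q$ is their number.

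The article makes three contributions. First, we construct models with $q$ and $q+1$ subgroups that cannot be distinguished from any number of series. Second, when $Q\le q+1$ and the subgroup sizes are proportional to $p$, we show that this construction and the two Gaussian obstacles above together determine the minimax separation. Third, we attain that separation with an unknown error law, no independent repeated measurements, and no upper bound on the distances between subgroups.

Section 2 states the results, Section 3 describes the estimator, and Section 4 gives examples. Section 5 concludes, and the Appendix contains the proofs.

## 2. MAIN RESULTS

### 2.1 Model Assumptions

As in Zhang (2013), let
$$e_{k,i}=G(i/n;\mathcal F_{k,i}),\qquad \mathcal F_{k,i}=(\dots,\epsilon_{k,i-1},\epsilon_{k,i}),$$
where the $\epsilon_{k,i}$ are iid. We call $G$ a filter and omit $k$ when it plays no role. Write $\|X\|_r=(E|X|^r)^{1/r}$ and $\|\cdot\|=\|\cdot\|_2$. Let $\mathcal F_i^\star$ be $\mathcal F_i$ with $\epsilon_0$ replaced by an independent copy. Following Wu (2005), set
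$$\theta_{i,r}=\sup_{t\in[0,1]}\|G(t;\mathcal F_i)-G(t;\mathcal F_i^\star)\|_r,\qquad \Theta_{m,r}=\sum_{i\ge m}\theta_{i,r}.$$
The long-run variance function is $g(t)=\sum_{l\in\mathbb Z}E\{G(t;\mathcal F_0)G(t;\mathcal F_l)\}$.

Let $N$ denote a standard normal variable. Fix integers $s,q\ge1$ and numbers $r\ge2$, $c,c_0>0$, $M\ge2\|N\|_r$ and $0<w<1/(q+1)$. Let $1=\vartheta_0=\vartheta_1\ge\vartheta_2\ge\cdots\ge0$ be any sequence. The class $\mathcal M(\lambda)$ consists of the models (1) satisfying the following conditions.

- (B1) $G(t;\mathcal F_0)$ has mean zero and bounded $r$th moment, $\|G(t_1;\mathcal F_0)-G(t_2;\mathcal F_0)\|\le c_0|t_1-t_2|$, and $\Theta_{m,r}\le M\vartheta_m$ for all $m\ge0$.
- (B2) $\mu_k\in\mathcal C^{s+1}[0,1]$ and $\sup_t|\mu_k^{(s)}(t)|\le c$ for all $k$.
- (B3) $g\in\mathcal C^2[0,1]$ and $n^{-1}\sum_iE(e_{k,i}^2)\ge1/2$.
- (B4) $Q\le q+1$, every subgroup has at least $wp$ members, and $d_{kl}\ge\lambda$ whenever $k$ and $l$ belong to different subgroups.

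For $s=2$, $r=4$ and $\vartheta_m\equiv1$, conditions (B1)–(B3) are conditions (A1)–(A3) and $\Theta_{0,4}<\infty$ of Zhang (2013), with the constants fixed. Condition (A4) of that article requires $d_{kl}$ to be at least of order $n$ across subgroups.

We study the minimax risk
$$\mathcal R(\lambda)=\inf_{\hat Q}\sup_{\mathcal M(\lambda)}\operatorname{pr}(\hat Q\ne Q),$$
where the estimator may be randomized. Constants may depend on the fixed numbers above and on an error level $\eta$. Outside Section 4, they never depend on $n$, $p$ or $(\vartheta_m)$.

### 2.2 Exact Imitation of a Cluster

Define
$$\lambda_{\rm dep}=\max_{L=1,\dots,n}\min\{L^{2s+1}n^{-2s},\ \vartheta_L^{1/q}\},\tag{3}$$
so that $n^{-2s}\le\lambda_{\rm dep}\le1$.

**Theorem 2.1.** There is a constant $a>0$ with the following property. For every $n\ge2$ and $j=0,1$, there are a filter $G_j$ satisfying (B1) and (B3), and a set $\mathcal T_j$ of $q+j$ trends satisfying (B2), such that

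(i) distinct members of $\mathcal T_j$ have separation (2) at least $a\lambda_{\rm dep}$;

(ii) if $\mu$ is uniform on $\mathcal T_j$ and independent of the innovations, then the law of $\{\mu(i/n)+G_j(i/n;\mathcal F_i)\}_{i=1}^n$ is the same for $j=0$ and $j=1$.

Consequently, for every $p$,
$$\mathcal R(a\lambda_{\rm dep})\ge\tfrac12-(q+1)\exp[-2p\{(q+1)^{-1}-w\}^2].\tag{4}$$

*Remark 2.1.* The mechanism is simplest for $q=1$. Add to Gaussian white noise a bump of duration $L$, Euclidean norm about $\rho$, and random sign. The sum can be rewritten as a new white noise plus a drift that follows the sign suggested by the past. Changing one innovation changes this drift by $O(\rho^2/L)$ for at most $L$ steps. Thus two groups of series become one group whose errors have tail dependence $O(\rho^2)$. For general $q$, matching moments reduces the cost to $O(\rho^{2q})$. The two entries in (3) express the smoothness of the bump and this cost.

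The filters in Theorem 2.1 depend on $n$, and the derivatives of their long-run variance functions may grow with $n$. Neither (B3) nor Zhang's (A3) bounds these derivatives. The obstacle persists for a single filter, apart from the smoothness of $g$ at one point.

**Corollary 2.1.** There is a constant $a>0$ such that the following holds. Let $p=p_n\to\infty$, and let $\lambda_n\to0$ with $0<\lambda_n\le a\lambda_{\rm dep}$. For every sequence of estimators $\hat Q_n$, there is a filter $G$, not depending on $n$, for which
$$\limsup_{n\to\infty}\ \sup\operatorname{pr}(\hat Q_n\ne Q)\ge1/2,$$
the supremum being over trends satisfying (B2) and (B4) with $\lambda=\lambda_n$. The filter satisfies (B1) and (B3), except that $g$ may fail to be smooth at $t=0$.

### 2.3 The Minimax Separation

Let $D=\min\{n,\lceil(n^2p)^{1/(4s+1)}\rceil\}$ and
$$\lambda_*=(D/p)^{1/2}+p^{-1/(2q)}+\lambda_{\rm dep}.\tag{5}$$

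**Theorem 2.2.** For every $\eta\in(0,1/2)$, there are positive constants $a$, $A$ and $n_0$ such that, for all $n,p\ge n_0$,
$$\text{(i)}\quad\mathcal R(a\lambda_*)\ge1/2-\eta,\qquad\qquad\text{(ii)}\quad\mathcal R(A\lambda_*)\le\eta .$$
The estimator of Section 3 attains (ii). It also satisfies $\operatorname{pr}(\hat Q>Q)\le\eta$ without (B4).

*Remark 2.2.* The proof of (ii) uses only $r=2$, and needs neither the Lipschitz condition nor (B3). The lower bound holds for every fixed $r$. Additional moments therefore do not change the rate.

## 3. THE ESTIMATOR

We identify a function with its vector of values at $1/n,\dots,n/n$. The symbol $|\cdot|$ denotes Euclidean norm or cardinality, and $y_k=(y_{k,i})_{i=1}^n$. Let $\mathcal V\subset\mathbb R^n$ consist of the functions that are polynomials of degree less than $s$ on each interval $((l-1)/D,l/D]$. The constants $A_0\ge1$, $\tau_1$ and $\tau_2$ below are chosen in the Appendix.

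### 3.1 A Rank Rule for $\lambda_*\le1/A_0$

Here individual series may be impossible to classify. We cut each series into $2q$ nearly independent parts and estimate a rank. The rank idea is taken from Kasahara and Shimotsu (2014) and Kwon and Mbakop (2021), the use of characteristic functions from Liu and Zhang (2024), and the preliminary dimension reduction from Doss et al. (2023).

Let $L$ be the smallest integer with $L^{2s+1}n^{-2s}>\lambda_*$.

1. (Coloring) Cut $\{1,\dots,n\}$ into consecutive blocks of length $L$, the last possibly shorter. Give the blocks, and a dummy block before the first, independent uniform colors in $\{1,\dots,2q\}$. Let $T_j$ be the union of the blocks that have color $j$ and whose predecessor has color $j$. Set
$$V_j=\Big\{v\mathbf 1_{T_j}:v\in\mathcal V,\ \sum_{i\in T_j}v_i=0\Big\},\qquad V_{2q+1}=V_1 .$$

2. (Splitting) Divide the series into sets $I_1$ and $I_2$ by fair coin tosses. Put $\hat\Psi_l(u)=|I_l|^{-1}\sum_{k\in I_l}e^{\mathrm i\langle u,y_k\rangle}$, with an empty average equal to zero, and
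$$\hat\Gamma(u,v)=\hat\Psi_1(u-v)-\hat\Psi_1(u)\hat\Psi_1(-v).$$

3. (Reduction) For each $j$, choose a subspace $U_j\subset V_j$ of dimension at most $q$ that minimizes, to within $\lambda_*$,
$$\sup\{|\hat\Gamma(u,v)|:u\in V_j\cap U_j^\perp,\ v\in V_{j+1},\ |u|,|v|\le1/M\}.$$
Draw $u_j$ uniformly from the ball of radius $1/M$ in $U_j$.

4. (Counting) Form the $2^q\times2^q$ matrix
$$\hat\Xi_{J,J'}=\hat\Psi_2\Big(\sum_{j\in J\cup J'}u_j\Big),\qquad J\subset\{1,\dots,q\},\quad J'\subset\{q+1,\dots,2q\}.$$
Let $\hat Q$ be the number of its singular values exceeding $\tau_1\lambda_*^q$.

### 3.2 A Covering Rule for $\lambda_*>1/A_0$

Let $X_k$ be the orthogonal projection of $y_k$ on $\mathcal V\cap\mathbf 1^\perp$, and let $\bar X_I$ be its average over $k\in I$. Put $m=\lfloor wp/(2q)\rfloor$. Call a set of series homogeneous if
$$\langle\bar X_{I_1}-\bar X_{I_2},\ \bar X_{I_3}-\bar X_{I_4}\rangle\le\tau_2\lambda_*\tag{6}$$
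for all pairwise disjoint subsets $I_1,\dots,I_4$ of it, each of size $m$. Let $\hat Q$ be the least number of homogeneous sets that cover $\{1,\dots,p\}$.

## 4. EXAMPLES

We take $s=2$, the smoothness assumed by Zhang (2013).

*Summable dependence.* If $\vartheta_m\equiv1$, then
$$\lambda_*\asymp1+(n/p^4)^{1/9}.$$
For counting under (B4), the separation of order $n$ in Zhang (2013) can be reduced to this order and no further. Additional series improve the rate until $p\asymp n^{1/4}$ and never afterwards.

*Polynomial decay.* If $\vartheta_m=m^{-\alpha}$ for $m\ge1$, then $\lambda_{\rm dep}\asymp n^{-4\alpha/(5q+\alpha)}$. With $\alpha=1$ and at most three subgroups ($q=2$), all three terms of (5) appear.

| Number of series | Order of $\lambda_*$ |
|---|---|
| $p\le n^{4/7}$ | $(n/p^4)^{1/9}$ |
| $n^{4/7}\le p\le n^{16/11}$ | $p^{-1/4}$ |
| $p\ge n^{16/11}$ | $n^{-4/11}$ |

*Geometric decay.* If $\vartheta_m=\gamma^{m-1}$ for $m\ge1$, where $0<\gamma<1$, then $\lambda_{\rm dep}\asymp n^{-4}(\log n)^5$.

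## 5. CONCLUSION

In the error model of Zhang (2013), the number of clusters is not identified below a separation of order $\lambda_{\rm dep}$. Under (B4), this is the only cost, in order of magnitude, of passing from Gaussian white noise to unknown locally stationary errors.

The lower bounds also apply to larger classes and to recovery of the partition. The upper bound concerns only the count, and it does not cover the singleton subgroups or the growing $Q$ that Zhang (2013) allows. The estimator uses the parameters of the class, and we make no claim that it is computationally efficient.

## APPENDIX: TECHNICAL PROOFS

The letter $C$ denotes constants that may change from line to line.

*Proof.* (Theorem 2.1) **Step 1: a scalar identity.** For $j=0,1$, let $\zeta_j$ be uniform on the points $\cos\{(2l-1)\pi/(2q+2j)\}$, $l=1,\dots,q+j$. Both variables are symmetric. Since $m$-point Gauss–Chebyshev quadrature is exact up to degree $2m-1$, their moments agree up to order $2q-1$. Put $\Lambda_j(x)=Ee^{x\zeta_j}$.

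Let $P(x)$ be the Taylor polynomial of $1/\Lambda_0$ of order $2q-1$ plus $Kx^{2q}$, where $K$ is so large that $P(x)\ge(1+x^{2q})/2$ on $\mathbb R$. Then $\Phi_j=P\Lambda_{1-j}$ is entire and even, and $\Phi_j(x)=1+O(x^{2q})$ at zero. With $P_\sigma(x)=EP(x+\mathrm i\sigma^{1/2}N)$, define
$$H_j(\sigma,x)=E\Phi_j(x+\mathrm i\sigma^{1/2}N)=E\big[P_\sigma(x-\sigma\zeta_{1-j})\exp(x\zeta_{1-j}-\sigma\zeta_{1-j}^2/2)\big].$$
This function satisfies $\partial_\sigma H_j+\partial_x^2H_j/2=0$ and $H_j(0,0)=1$.

The real polynomial $P_\sigma$ has degree $2q$, and its coefficients tend to those of $P$ as $\sigma\to0$. Hence there is $\sigma_0\in(0,1]$ such that $P_\sigma(x)\ge(1+x^{2q})/4$ for $\sigma\le\sigma_0$. Each derivative of $P_\sigma$ is then bounded by a multiple of $P_\sigma$, so $H_j>0$ and $|\partial_x^lH_j|\le C_lH_j$. Together with the heat equation, this shows that $\beta_j=\partial_x\log H_j$ and all its partial derivatives are bounded on $[0,\sigma_0]\times\mathbb R$.

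For $|\operatorname{Re}z|\le1$ and $l=1,2$, we have $|\Phi_j^{(l)}(z)|\le C(|z|^{2q-l}+|z|^{2q})$. Thus, for $|x|\le1$, we have $|\partial_x^lH_j|\le C(x^2+\sigma)^{q-l/2}$ and $H_j\ge1/C$. Using the boundedness of $\partial_x\beta_j$ when $|x|>1$, we obtain $|\partial_x\beta_j|\le C(x^2+\sigma)^{q-1}$ for all $x$. For $\rho^2\le\sigma_0$ and $v\in[0,1]$, the function $b(v,x)=\rho\beta_j(\rho^2v,\rho x)$ therefore satisfies
$$|b|+|\partial_vb|+|\partial_xb|\le C\rho,\qquad|\partial_xb(v,x)|\le C\rho^{2q}(1+x^2)^{q-1}.\tag{A.1}$$

Let $\xi_j$, independent of $\zeta_j$, have density $H_j(\rho^2,\rho x)$ with respect to the standard normal law. If $N'$ is an independent copy of $N$, the mean value property gives
$$Ee^{z\xi_j}=e^{z^2/2}E\Phi_j\{\rho z+\rho(N'+\mathrm iN)\}=e^{z^2/2}\Phi_j(\rho z).$$
In particular, the density integrates to one and $E\xi_j=0$. Moreover,
$$\rho\zeta_0+\xi_0\overset{d}{=}\rho\zeta_1+\xi_1,\tag{A.2}$$
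because both sides have moment generating function $e^{z^2/2}(P\Lambda_0\Lambda_1)(\rho z)$.

**Step 2: the trends.** Fix a smooth $\psi\ge0$ on $\mathbb R$, supported in $[0,1/2]$, with $\int\psi^2=1$. For integers $L\ge1$ and $0\le i_0\le n-L$, put
$$\varphi(u)=L^{-1/2}\psi\{(u-i_0)/L\},\qquad f(t)=\int_{nt-1}^{nt}\varphi(u)\,du .$$
The vector $f$ has at most $\lceil L/2\rceil\le2n/3$ nonzero entries, and they sum to $L^{1/2}\int\psi$. The Cauchy–Schwarz inequality and differentiation give
$$|f|\ge\int\psi,\qquad\min_x|f-x\mathbf 1|^2\ge|f|^2/3,\qquad\sup|f^{(s)}|\le Cn^sL^{-s-1/2}.\tag{A.3}$$
Let $\mathcal T_j$ be the set of possible values of $\rho\zeta_jf$. Assume that
$$\rho^2\le a'\min\{L^{2s+1}n^{-2s},\vartheta_L^{1/q}\},\tag{A.4}$$
where $a'\le\sigma_0$ is a small constant. By (A.3), these trends satisfy (B2) and have separation at least $\rho^2/C$. Taking a maximizer $L$ in (3) and equality in (A.4) proves (i).

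**Step 3: the filters.** We generate $\xi_j$ causally by the drift of Föllmer (1985); see also Lehec (2013). Take the innovations to be uniform, and let $\epsilon_i$ encode measurably the increments on $[i-1,i]$ of a two-sided Brownian motion $B$. Put
$$\varphi_t(u)=\varphi(nt+u),\qquad v_t(u)=\int_{-\infty}^u\varphi_t^2,\qquad W_t(u)=\int_{-\infty}^u\varphi_t\,dB .$$
Since $b$ is Lipschitz, the equation
$$S_t(u)=W_t(u)+\int_{-\infty}^u\varphi_t(x)^2\,b\{v_t(x),S_t(x)\}\,dx\tag{A.5}$$
has a unique solution for each path of $B$. Define
$$G_j(t;\mathcal F_0)=B(0)-B(-1)+R(t),\qquad R(t)=\int_{-1}^0\varphi_t(u)\,b\{v_t(u),S_t(u)\}\,du .$$
A shift of time shows that $G_j(i/n;\mathcal F_i)=Y(i)-Y(i-1)$, where
$$dY(u)=dB(u)+\varphi(u)\,b\Big\{v_0(u),\int_{-\infty}^u\varphi\,dY\Big\}du .\tag{A.6}$$

For a Brownian motion $X$ on $[-1,n]$, put $Z(u)=H_j\{\rho^2v_0(u),\rho\int_{-1}^u\varphi\,dX\}$. Itô's formula gives $dZ=Z\varphi b\,dX$, and $b$ is bounded. By Girsanov's theorem and uniqueness in (A.6), the increments of $Y$ have density $H_j(\rho^2,\rho\int\varphi\,dY)$ with respect to Wiener measure.

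Under Wiener measure, $\xi=\int\varphi\,dY$ is standard normal and independent of the centered Gaussian process $Y(u)-\xi\int_{-\infty}^u\varphi$. The density changes only the law of $\xi$, which becomes that of $\xi_j$. Hence every increment of $Y$ has mean zero. So does $G_j(t;\mathcal F_0)$, which has the law of $Y(nt)-Y(nt-1)$.

The observed vector is $e^\perp+(\rho\zeta_j+\xi_j)f$, where $e^\perp$ is independent of $(\zeta_j,\xi_j)$ and has a law that does not depend on $j$. Thus (A.2) proves (ii).

**Step 4: conditions (B1) and (B3).** Replace $\epsilon_{-i}$, $i\ge0$, by an independent copy, and mark the resulting objects by a star. Only one unit interval of $B$ changes, so Doob's inequality gives $\|\sup_u|W_t-W_t^\star|\|_{2r}\le CL^{-1/2}$. By Gronwall's inequality in (A.5), the same bound holds for $S_t-S_t^\star$. Also $|S_t|\le|W_t|+C$, and $W_t(u)$ is Gaussian with variance at most one. The second bound in (A.1) and Hölder's inequality now yield
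$$\|R(t)-R^\star(t)\|_r\le C\rho^{2q}/L .$$

If $i>L$, this difference is zero, because the support of $\varphi_t$ cannot meet both $[-1,0]$ and $[-i-1,-i]$. Therefore
$$\Theta_{0,r}\le2^{1/2}\|N\|_r+C\rho^{2q},\qquad\Theta_{m,r}\le C\rho^{2q}\,1\{m\le L\}\quad(m\ge1).\tag{A.7}$$
By (A.4), $\Theta_{m,r}\le M\vartheta_m$ for all $m$ when $a'$ is small.

Integration by parts shows that $W_t$ is pathwise smooth in $t$, with $\partial_tW_t(u)=n\int_{-\infty}^u\varphi_t'\,dB$. Each of $\|\sup_u|\partial_tW_t|\|$, $\sup_u|\partial_tv_t|$ and $\int|\partial_t\varphi_t^2|$ is at most $Cn/L$. Differentiating (A.5) and applying Gronwall's inequality gives $\|\sup_u|\partial_tS_t|\|\le Cn/L$. Hence, for small $a'$,
$$\|\partial_tR(t)\|\le C\rho nL^{-3/2}\le C(a')^{1/2}(L/n)^{s-1}\le c_0 .$$

Further differentiation bounds each derivative of $R$, for fixed $n$, by a polynomial in the supremum of $|B|$ over a compact interval. Thus $t\mapsto G_j(t;\mathcal F_0)$ is smooth in mean square. The series defining $g$ has finitely many nonzero terms, so $g$ is smooth. Finally, $|R|\le C\rho$. The $r$th moment is therefore bounded, and the variance is at least $(1-C\rho)^2\ge1/2$.

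**Step 5: the risk.** Draw the $p$ trends independently from $\mathcal T_j$. By Hoeffding's inequality, every member of $\mathcal T_j$ occurs at least $wp$ times, except with probability at most the term subtracted in (4). When this happens, the model belongs to $\mathcal M(a\lambda_{\rm dep})$ and $Q=q+j$. The data have the same law for both values of $j$, and under this law $\operatorname{pr}(\hat Q\ne q)+\operatorname{pr}(\hat Q\ne q+1)\ge1$. This proves (4). □

*Proof.* (Corollary 2.1) Let $L_n$ be the smallest integer with $L_n^{2s+1}n^{-2s}\ge\lambda_{\rm dep}$. Then $L_n=o(n)$. Since $L_n$ does not exceed a maximizer in (3), $\vartheta_{L_n}^{1/q}\ge\lambda_{\rm dep}$. For small $a$, the choice $\rho_n^2=C\lambda_n$ satisfies (A.4) and gives separation at least $\lambda_n$.

Choose $n_1<n_2<\cdots$ so that
$$\rho_{n_{l+1}}\le\rho_{n_l}/2,\qquad4^{-l}n_l\ge10\big(1+\max_{l'\le l}L_{n_{l'}}\big).$$
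Let $R_{l,j}$ be the drift term of $G_j$ for $n=n_l$ and $i_0=\lceil4^{-l}n_l\rceil$. It vanishes outside $[4^{-l},2\cdot4^{-l}]$. For $\omega\in\{0,1\}^{\mathbb N}$, put
$$G_\omega(t;\mathcal F_0)=B(0)-B(-1)+\sum_lR_{l,\omega_l}(t).$$
The supports are disjoint, so the Lipschitz and moment conditions are preserved, and $g$ is smooth on $(0,1]$. For $m\ge1$, (A.7) bounds $\Theta_{m,r}$ by $C\sum_{l:L_{n_l}\ge m}\rho_{n_l}^{2q}$. This sum is at most twice its first term, so $\Theta_{m,r}\le M\vartheta_m$ for small $a$. The case $m=0$ follows in the same way.

At sample size $n_l$, the errors in the window $i_0<i\le i_0+L_{n_l}$ use only innovations from that window. The other errors use none of them: earlier ones by causality, and later ones because the drifts with $l'<l$ have too short a memory. These other errors do not involve $\omega_l$, and the trends vanish at the design points outside the window.

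Thus, with trends drawn from $\mathcal T_{\omega_l}$, the law of the data does not depend on $\omega_l$. Let $\mathrm{err}_l(\omega)$ be the largest error probability over the admissible assignments of these trends. For fair independent coordinates $\omega_l$, Step 5 gives $E\,\mathrm{err}_l(\omega)\ge1/2-o(1)$. By the reverse Fatou lemma, $\limsup_l\mathrm{err}_l(\omega)\ge1/2$ for some $\omega$. □

*Proof.* (Theorem 2.2(i)) Since $\mathcal R$ is nonincreasing, it suffices to treat each term of (5) separately. Theorem 2.1 covers the third. For the other two, we use iid standard normal errors and two priors with different values of $Q$. As in Step 5, each prior satisfies (B4) with probability tending to one as $p\to\infty$. It is therefore enough to make the $\chi^2$ divergence between the two laws of the data small. Both calculations are standard; see Wu and Yang (2020) and Ingster and Suslina (2003).

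For the second term, take $L=n$ and $i_0=0$ in Step 2. Draw the trends independently as $\rho\zeta_jf/|f|$, with $\rho^2=a'p^{-1/(2q)}$. By (A.3), they satisfy (B2) and have separation at least $\rho^2/C$. A sufficient statistic for each series has the law of $\rho\zeta_j+N$. Its density with respect to the normal law is $\sum_l\rho^lE(\zeta_j^l)\mathrm{He}_l(x)/l!$, where $\mathrm{He}_l$ are the Hermite polynomials. By Jensen's inequality, this density is at least $e^{-\rho^2/2}$. The divergence for one series is thus at most
$$4e^{\rho^2/2}\sum_{l\ge2q}\rho^{2l}/l!\le C\rho^{4q}.$$
For $p$ series it is at most $\exp\{C(a')^{2q}\}-1$, which is small when $a'$ is small.

For the first term, take $L=\lceil n/D\rceil$ and $D'=\lfloor n/(2L)\rfloor$, so that $D'\ge D/8$ for $n\ge n_0$. Let $f_1,\dots,f_{D'}$ be the functions $f/|f|$ with $i_0=0,L,2L,\dots$. As vectors, they are orthonormal and supported in the first half of the sample. At most two of them are nonzero at any $t$. With independent random signs $\nu_l$, put
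$$h=\rho(D')^{-1/2}\sum_l\nu_lf_l,\qquad\rho^2=a'(D/p)^{1/2}\le Ca'nD^{-2s}.$$
By (A.3), $\sup|h^{(s)}|\le C\rho D^sn^{-1/2}\le c$ for small $a'$. The separation of $h$ and $-h$ is at least $2\rho^2$.

Compare $\mu_k\equiv0$ with $\mu_k=\nu_k'h$, where the $\nu_k'$ are further independent signs. If $U$ and $V$ are independent sums of $p$ and $D'$ random signs, then
$$1+\chi^2=Ee^{\rho^2UV/D'}\le Ee^{\rho^4pV^2/(2D'^2)}\le(1-\rho^4p/D')^{-1/2}\le(1-8a'^2)^{-1/2}.$$
Taking $a'$ small completes the proof. □

For the upper bound, we use the symmetrization and contraction inequalities (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12) in the following form. For independent integrable random vectors $Z_k$, independent random signs $\nu_k$, a bounded set $U$ and a 1-Lipschitz function $h$,
$$E\sup_{u\in U}\Big|\sum_k\{h(\langle u,Z_k\rangle)-Eh(\langle u,Z_k\rangle)\}\Big|\le4E\sup_{u\in U}\Big|\Big\langle u,\sum_k\nu_kZ_k\Big\rangle\Big|.\tag{A.8}$$
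Write $e_k=(e_{k,i})_{i=1}^n$ and $\phi(u)=Ee^{\mathrm i\langle u,e_k\rangle}$.

**Lemma A.1.** Assume (B1).

(i) $\|\langle u,e_k\rangle\|\le M|u|$ for all $u$, and $|\phi(u)|\ge1/2$ if $|u|\le1/M$.

(ii) If the supports of vectors $u_j$ are at pairwise distance at least $L$, then
$$\Big|\phi\Big(\sum_ju_j\Big)-\prod_j\phi(u_j)\Big|\le2M\vartheta_L\sum_j|u_j| .$$

(iii) If $U$ is the unit ball of a subspace of dimension $d$, and the $Z_k$ are at most $p$ of the vectors $e_k$, then (A.8) is at most $4M(pd)^{1/2}$.

*Proof.* Omit $k$. Put $e_i^{(l)}=E(e_i\mid\epsilon_{i-l+1},\dots,\epsilon_i)$ and $e_i^{(0)}=0$. For fixed $l$, the variables $e_i^{(l+1)}-e_i^{(l)}$ are reverse martingale differences in $i$, each with norm at most $\theta_{l,2}$. Summing over $l\ge L$ gives
$$\|\langle u,e-e^{(L)}\rangle\|\le M\vartheta_L|u| .$$
The case $L=0$ and the inequality $\cos x\ge1-x^2/2$ give (i). In (ii), the variables $\langle u_j,e^{(L)}\rangle$ are independent, and replacing $e$ by $e^{(L)}$ changes each of the two terms by at most $M\vartheta_L\sum_j|u_j|$. Part (iii) follows by applying (i) to an orthonormal basis. □

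Choose one trend from each subgroup and denote these by $\mu_{(1)},\dots,\mu_{(Q)}$. For $x\in\mathbb R^Q$, let $Fx=\sum_zx_z\mu_{(z)}$. Under (B2) and (B4), this function has $s$th derivative at most $C|x|$. If $D<n$, then $nD^{-2s}\le(D/p)^{1/2}$. If $D=n$, then $\mathcal V=\mathbb R^n$. Taylor's theorem therefore gives, in both cases,
$$\operatorname{dist}^2(Fx,\mathcal V)\le C\lambda_*|x|^2.\tag{A.9}$$

If $\lambda_*\le1$, the block length of Section 3.1 satisfies $2\le L\le n^{2s/(2s+1)}+1$. Its minimality and (3) give, for large $n$,
$$L^{2s+1}n^{-2s}\le2^{2s+1}\lambda_*,\qquad\vartheta_L\le\lambda_*^q.\tag{A.10}$$
Different sets $T_j$ are separated by at least one full block, so Lemma A.1(ii) applies to vectors from different $V_j$. Let $\Pi_j$ be the orthogonal projection on $V_j$. The next lemma shows that each $V_j$ retains every sufficiently large combination of the trends.

**Lemma A.2.** Assume (B2), (B4), $\lambda_*\le1$ and $n\ge n_0$. There is a constant $C_1\ge1$ such that, with probability at least $1-\eta/5$ over the coloring,
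$$\min_{x_0\in\mathbb R}|Fx+x_0\mathbf 1|^2\le C_1^2(|\Pi_jFx|^2+\lambda_*|x|^2)\quad\text{for all }x\text{ and }j.\tag{A.11}$$

*Proof.* Write $f=Fx+x_0\mathbf 1$. On $m$ consecutive design points, the largest squared value of a polynomial of degree less than $s$ is at most $C$ times its mean square. The constant is uniform in $m$: the claim is trivial for bounded $m$, and for large $m$ it follows from the convergence of Riemann sums on a finite-dimensional space. By Taylor's theorem,
$$\max_if_i^2\le C\{|f|^2/m+|x|^2(m/n)^{2s}\},\qquad1\le m\le n .$$

Take $m=m_0L$, where $m_0$ is a large integer constant; then $m\le n$ for $n\ge n_0$. By (A.10), the sum of $f_i^2$ over any block is at most $(C/m_0)\|(x,x_0)\|_*^2$, where
$$\|(x,x_0)\|_*^2=|f|^2+m_0^{2s+1}\lambda_*|x|^2$$
defines a Euclidean norm on $\mathbb R^{Q+1}$.

Let $f$ and $f'$ correspond to two members, possibly equal, of an orthonormal basis for this norm. The indicators that the blocks lie in $T_j$ are 1-dependent with mean $\kappa=(2q)^{-2}$. Hence $\sum_{i\in T_j}f_if_i'$ has mean $\kappa\langle f,f'\rangle$ and variance at most
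$$3\sum_{\text{blocks }\mathcal B}\Big(\sum_{i\in\mathcal B}f_i^2\Big)\Big(\sum_{i\in\mathcal B}f_i'^2\Big)\le C/m_0 .$$
Apply Chebyshev's inequality to the boundedly many basis pairs and colors. For large $m_0$, with probability at least $1-\eta/5$,
$$\sum_{i\in T_j}f_i^2\ge\kappa|f|^2-\frac\kappa2\|(x,x_0)\|_*^2\ge\frac\kappa2|f|^2-C\lambda_*|x|^2$$
for all $x$, $x_0$ and $j$. Finally, Pythagoras' theorem gives
$$|\Pi_jFx|^2\ge\min_{x_0}\sum_{i\in T_j}f_i^2-\operatorname{dist}^2(Fx,\mathcal V),$$
and (A.9) completes the proof. □

*Proof.* (Theorem 2.2(ii)) **The rank rule.** Suppose that $\lambda_*\le1/A_0$ and that (B4) holds with $\lambda=A_0\lambda_*\le1$. The constants in Steps 1–3 below do not depend on $A_0$.

For $p\ge n_0$, with probability at least $1-\eta/5$, each of $I_1$ and $I_2$ contains at least a third of every subgroup. We condition on such a split and on a coloring satisfying (A.11). All subgroup proportions in $I_1$ and $I_2$ are then at least $w/3$. Since $V_j\perp\mathbf 1$, vertical shifts do not affect the statistics.

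**Step 1: the subspaces.** Let $\mu$ be a random vector that equals $\mu_{(z)}$ with probability equal to the proportion of subgroup $z$ in $I_1$. With the Hermitian covariance, put
$$\Gamma(u,v)=\operatorname{cov}(e^{\mathrm i\langle u,\mu\rangle},e^{\mathrm i\langle v,\mu\rangle}).$$
Apply Lemma A.1(iii) to the sine and cosine within each subgroup, and then Markov's inequality. With probability at least $1-\eta/5$,
$$|\hat\Psi_1(u)-\phi(u)Ee^{\mathrm i\langle u,\mu\rangle}|\le C(D/p)^{1/2}$$
for all $u\in V_1+\dots+V_{2q}$ with $|u|\le2/M$. By Lemma A.1(ii) and (A.10), it follows that
$$|\hat\Gamma(u,v)-\phi(u)\phi(-v)\Gamma(u,v)|\le C\lambda_*$$
for $u\in V_j$ and $v\in V_{j+1}$ of norm at most $1/M$.

The span of the vectors $\Pi_j(\mu_{(z)}-\mu_{(1)})$ has dimension at most $q$, and $\Gamma(u,v)=0$ when $u\in V_j$ is orthogonal to it. The choice of $U_j$ and Lemma A.1(i) therefore imply
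$$|\Gamma(u,v)|\le C\lambda_*\quad\text{for }u\in V_j\cap U_j^\perp,\ v\in V_{j+1},\ |u|,|v|\le1/M.\tag{A.12}$$

Fix a unit vector $u\in V_j\cap U_j^\perp$. By (A.11), the linear functional $(\Pi_{j+1}Fx,\lambda_*^{1/2}x)\mapsto\langle u,Fx\rangle$ has norm at most $C_1$. Hence there are $v\in V_{j+1}$ and $\delta\in\mathbb R^Q$, both of norm at most $C_1$, such that
$$\langle u,\mu_{(z)}\rangle=\langle v,\mu_{(z)}\rangle+\lambda_*^{1/2}\delta_z\quad\text{for all }z.$$

For $0\le t\le t_0=1/(C_1M)$, put $X=e^{\mathrm it\langle u,\mu\rangle}$ and $Y=e^{\mathrm it\langle v,\mu\rangle}$. Then $|X-Y|\le\lambda_*^{1/2}/M$, and (A.12) gives
$$\operatorname{var}X=\operatorname{cov}(X,Y)+\operatorname{cov}(X,X-Y)\le C\lambda_*+C(\lambda_*\operatorname{var}X)^{1/2}.$$
Thus $\operatorname{var}X\le C\lambda_*$.

Let $\Delta=\mu_{(z)}-\mu_{(z')}$ with $z\ne z'$. The proportions are bounded below, so
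$$|\sin(t\langle u,\Delta\rangle/2)|\le C\lambda_*^{1/2}\quad\text{for all }t\in[0,t_0].$$
For large $A_0$, the right side is less than one. The argument of the sine then never reaches $\pm\pi/2$, and consequently $|\langle u,\Delta\rangle|\le C\lambda_*^{1/2}$. On the other hand, (A.11) gives $|\Pi_j\Delta|^2\ge\lambda/C_1^2-2\lambda_*$. The projection of $\Delta$ on $U_j$ therefore has squared length at least
$$\lambda/C_1^2-C\lambda_*\ge\lambda/(2C_1^2)$$
when $A_0$ is large.

**Step 2: the directions.** If this projection has length $\ell$, then $\langle u_j,\Delta\rangle$ is $\ell/M$ times a variable on $[-1,1]$ with density at most $C$. Hence, for $\gamma>0$,
$$\operatorname{pr}(|e^{\mathrm i\langle u_j,\Delta\rangle}-1|\le\gamma)\le C\gamma(1+M/\ell)\le C\gamma\lambda^{-1/2}.$$
Put $\omega_{zj}=\phi(u_j)e^{\mathrm i\langle u_j,\mu_{(z)}\rangle}$. By a union bound and Lemma A.1(i), there is $c_1\in(0,1)$ such that, with probability at least $1-\eta/5$,
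$$|\omega_{zj}-\omega_{z'j}|\ge c_1\lambda^{1/2}\quad\text{for all }j\text{ and }z\ne z'.\tag{A.13}$$

**Step 3: the rank.** Let $w_z$ be the subgroup proportions in $I_2$, and define
$$\Xi=\sum_zw_zh_zh_z'^\top,\qquad h_z=\bigotimes_{j\le q}(1,\omega_{zj})^\top,\qquad h_z'=\bigotimes_{j>q}(1,\omega_{zj})^\top .$$
Given the split, the $u_j$ are independent of the series in $I_2$. Conditionally on the $u_j$, each entry of $\hat\Xi$ has variance at most $3/p$. By Lemma A.1(ii), its mean is within $4q\vartheta_L$ of the corresponding entry of $\Xi$. Both $p^{-1/2}$ and $\vartheta_L$ are at most $\lambda_*^q$. We can thus choose $\tau_1$ so that, with probability at least $1-\eta/5$,
$$\|\hat\Xi-\Xi\|_{\rm op}\le\tau_1\lambda_*^q .$$
Since $\Xi$ has rank at most $Q$, Weyl's inequality gives $\hat Q\le Q$. This conclusion uses only $|I_2|\ge p/3$, and not (B4).

For the reverse inequality, fix $z$ and assign distinct indices $j(z')\le q$ to the other $Q-1$ subgroups. The polynomial
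$$\prod_{z'\ne z}\big(x_{j(z')}-\omega_{z'j(z')}\big)$$
is multilinear, so it defines a linear functional on $\mathbb C^{2^q}$ of norm at most $2^{q/2}$. This functional vanishes at $h_{z'}$ for every $z'\ne z$. By (A.13), its modulus at $h_z$ is at least $(c_1\lambda^{1/2})^q$.

It follows that the matrix with columns $h_z$ has least singular value at least $\lambda^{q/2}/C$. The same holds for the $h_z'$. The $Q$th singular value of $\Xi$ is therefore at least $\lambda^q/C=A_0^q\lambda_*^q/C$. This exceeds $2\tau_1\lambda_*^q$ for large $A_0$, and then $\hat Q=Q$. The five exceptional events have total probability at most $\eta$. We now fix $A_0$.

**The covering rule.** Suppose that $\lambda_*>1/A_0$. Let $Z_k$ be the projection of $e_k$ on $\mathcal V\cap\mathbf 1^\perp$, and put
$$\Omega=\max_{I\cap I'=\emptyset}\Big|\Big\langle\sum_{k\in I}Z_k,\sum_{l\in I'}Z_l\Big\rangle\Big| .$$
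Each of these inner products is four times the average, over all subsets $J$ of $\{1,\dots,p\}$, of the corresponding inner product for $I\cap J$ and $I'\setminus J$. Hence
$$E\Omega\le4\max_JE\max_{u\in\mathcal U_J}\sum_{k\in J}|\langle u,Z_k\rangle|,$$
where $\mathcal U_J$ is the set of subset sums of $(Z_l)_{l\notin J}$. Condition on $(Z_l)_{l\notin J}$ and apply (A.8). The last expectation is at most
$$pM\,E\max_{u\in\mathcal U_J}|u|+4\sum_{l\notin J}E\Big|\Big\langle Z_l,\sum_{k\in J}\nu_kZ_k\Big\rangle\Big| .$$

By Lemma A.1,
$$E\max_{u\in\mathcal U_J}|u|\le E\sup_{|v|\le1}\sum_l|\langle v,Z_l\rangle|\le pM+4M(psD)^{1/2},$$
and each expectation in the preceding sum over $l\notin J$ is at most $M^2(psD)^{1/2}$. Thus, for $p\ge n_0$,
$$E\Omega/m^2\le C\{1+(D/p)^{1/2}\}\le C\lambda_* .$$
Choose $\tau_2$ so that $4\Omega/m^2\le\tau_2\lambda_*$ with probability at least $1-\eta/2$. On this event every true subgroup is homogeneous, so $\hat Q\le Q$, again without (B4).

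Now assume (B4) with $\lambda=A\lambda_*$. For $z\ne z'$, let $\Delta$ be the projection of $\mu_{(z)}-\mu_{(z')}$ on $\mathcal V\cap\mathbf 1^\perp$. By (A.9), $|\Delta|^2\ge(A-C)\lambda_*$. By Lemma A.1(i) and Markov's inequality, with probability at least $1-\eta/2$, we have $m^{-1}\sum_k|\langle\Delta,Z_k\rangle|\le C|\Delta|$ for all such pairs.

Suppose that fewer than $Q$ sets cover the series. There are at most $q$ of them, so every subgroup has at least $wp/q\ge2m$ members in one of the sets. By the pigeonhole principle, two subgroups do so in the same set. Within that set, take $I_1,I_3$ from the first subgroup and $I_2,I_4$ from the second. The left side of (6) is then at least
$$|\Delta|^2-C|\Delta|-\tau_2\lambda_* .$$
Since $\lambda_*>1/A_0$, this exceeds $\tau_2\lambda_*$ for a sufficiently large constant $A\ge A_0$. That set is not homogeneous, and therefore $\hat Q=Q$.

Since $\mathcal M(A\lambda_*)\subset\mathcal M(A_0\lambda_*)$, the same $A$ serves for both rules. □
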